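# On global minimization with nonconvex regularization: an approximation scheme for grid problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex penalties are used to obtain points that violate few constraints, but the complexity theory of these problems mostly concerns stationary points, which may be arbitrarily worse than global minimizers. Here global minimization is studied for problems discretized on a cubic grid of fixed dimension. The objective is a possibly nonconvex least-squares functional of differences of fixed order. The penalties are nondecreasing functions of pointwise convex constraints, and a fixed number of linear equations may be added. For elliptic objectives, a deterministic algorithm approximates the global minimum within a factor $1+\varepsilon$, up to an additive tolerance that also applies to the equations. It approximates the whole trade-off between the objective and the number of violated constraints in the same sense. For fixed $\varepsilon$ and fixed ellipticity constant, the work is polynomial in the ratio between data range and tolerance. It is polynomial in the grid size in dimensions one and two, and quasi-polynomial in higher dimensions. In dimension two, polynomial dependence on $1/\varepsilon$ is impossible unless P = NP.

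**Key words:** Nonconvex regularization, global optimization, approximation schemes, complexity analysis.

## 1 Introduction

The subject of this paper is the problem

$$\text{Minimize } \Phi(x):=f(x)+\sigma P(x) \text{ subject to } x\in\mathcal C \text{ and } Ax=b, \tag{1}$$

where $\sigma>0$ and $P(x)=\sum_{i=1}^d\pi_i(g_i(x))$. Typical penalties $\pi_i(t)$ are $\sqrt{t_+}$ and the indicator function of $t>0$. With the latter, $P$ counts the violated constraints $g_i(x)\le0$.

Birgin, Martínez, and Ramos [9] treated concave penalties through a smooth reformulation, and bounded the number of evaluations needed to reach approximate KKT points. See also [7, 12]. They explain that the real aim is a small value of $f$ with few violated constraints, and they name objectives involving partial differential equations as their main interest.

Stationarity says little about that aim. In the "dam" example of [9], $f$ is the sum of squares of the discrete Laplacian of a planar grid function and $P(x)=\sum_v|x(v)-\bar x(v)|^{1/2}$. The datum $\bar x$ is a strict local minimizer for every $\sigma>0$. Its value does not depend on $\sigma$, whereas the global minimum tends to zero with $\sigma$.

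Global guarantees require structure. Least squares with an $L_q$ penalty is strongly NP-hard [11], and the least number of violated linear constraints is NP-hard to approximate within any constant [1]. The closest positive results known to us are the following.

- For convex $f$, sparsity constraints can be met up to a factor proportional to the condition number [4]. Under a small-set expansion hypothesis, no smaller power of the restricted condition number suffices [20]. For differential operators this factor grows polynomially as the mesh is refined.
- Minimum cuts solve scalar problems with discretized values when $f$ is a sum of convex functions of pairwise differences [19]. This excludes the squared Laplacian and coupled vector-valued unknowns.
- Methods based on treewidth [8] take time exponential in the side length of a planar grid.
- Outliers can be discarded optimally up to constant factors when smoothness is measured in the $C^m$ norm [15].

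We prove that, on grids, the factor can be made arbitrarily close to one. The unknown is a function $x:\{0,\dots,N\}^\nu\to\mathbb R^D$. The objective is a discretization of $\int|F(\xi,x,\nabla x,\dots,\nabla^mx)|^2\,d\xi$, where $F$ is uniformly Lipschitz in $(x,\dots,\nabla^m x)$ and arbitrary in $\xi$. Each $g_i$ is a convex function of one value $x(v)$, $\mathcal C$ is a product of convex sets, $A$ has a fixed number of rows, and the data are bounded by $\Lambda$. We also assume that the penalty at a single grid point can be minimized over a cube of $\mathbb R^D$.

Let $\mathcal E(x)$ be the sum of squared differences of order $m$, defined precisely in Section 2. Our algorithm computes a list of points of $\mathcal C$ such that, for **every** $\hat x\in\mathcal C$, some member $x$ satisfies

$$f(x)\le(1+\varepsilon)f(\hat x)+\varepsilon\mathcal E(\hat x)+\delta,\qquad P(x)\le(1+\varepsilon)P(\hat x)+\delta,\qquad |Ax-A\hat x|\le\delta. \tag{2}$$

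With $h=\lceil\log_2N\rceil$, the number of operations is at most

$$(N\Lambda/\delta)^{C}\exp\left(C\varepsilon^{-2\nu}\,h^{(\nu-1)\left(1-\frac1{2m}\right)}\log^2(h/\varepsilon)\right). \tag{3}$$

If $f$ is elliptic, in the sense that $\mathcal E\le\kappa f$, then (2) yields approximate global minimizers of (1) for all $\sigma$ at once. If $\nu\le2$, then (3) is polynomial, with a degree independent of $\varepsilon$. We know of no earlier approximation scheme for this class in dimension two or higher.

Several ingredients are borrowed. Shifted decompositions go back to [5, 18]. Their multiscale form, solved by dynamic programming, is due to Arora [2], and incremental encoding of interface data appears in [3]. Joining functions by cutoffs on thin layers is the "fundamental estimate" of the calculus of variations [13].

The difficulty here is that an interface carries a whole function, and that a tiny perturbation of this function may violate all the constraints near it. We let neighboring blocks overlap and take convex combinations of their solutions, which preserves every constraint that both satisfy. The two solutions then need only stay close to a common coarse description. A square-function estimate of Dorronsoro type [14] shows that, in the plane, $o(\log N)$ bits per interface suffice. This is what makes the method polynomial.

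Section 2 reformulates the problem as a finite labeling problem on a tree, and Section 3 shows that little is lost in doing so. The algorithm and its complexity are in Section 4. Section 5 contains the hardness result, Section 6 gives examples, and Section 7 closes with limitations and open questions.

**Notation.** For vectors, $|\cdot|$ is the maximum norm, in which all distances are measured. For a multi-index $\alpha$, $|\alpha|$ is its order and $\partial^\alpha$ is the corresponding forward difference. We write $t_+=\max\{0,t\}$. The integers $\nu,m,D\ge1$ and the number $s$ of rows of $A$ are fixed. The letter $C$ denotes constants that depend only on them and may change between occurrences.

## 2 Reformulation

Let $V=\{0,\dots,N\}^\nu$ with $N\ge16m^2$. A *cell* is a set $c=v+\{0,\dots,m\}^\nu$, and $v$ is its *corner*. For $\rho\ge1$, define

$$|x|_{i,c}=\max\{|\partial^\alpha x(v)| : |\alpha|=i,\ v\in c,\ v+\alpha\in c\},$$

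$$[x]_{\rho,c}=\max_{0\le i<m}\rho^{i-m}|x|_{i,c},\qquad \|x\|_{\rho,c}=\max\{[x]_{\rho,c},|x|_{m,c}\},\qquad \mathcal E(x)=\sum_{c\subset V}|x|_{m,c}^2 .$$

Both $[x]_{\rho,c}$ and $\|x\|_{\rho,c}$ are nonincreasing in $\rho$. Moreover,

$$\|x\|_{\rho,c}\le2^m|x|_{0,c},\qquad [x]_{\rho,c}\le(r/\rho)^m[x]_{r,c}\ \text{ for } r\ge\rho. \tag{4}$$

**Assumption A1.** *We have $f=\sum_{c\subset V}f_c$, where $f_c\ge0$ depends only on the values on $c$ and $|\sqrt{f_c(x)}-\sqrt{f_c(y)}|\le\|x-y\|_{N,c}$ for all $x$ and $y$.*

The weights $N^{i-m}$ are those produced by a mesh of size $1/N$. Any other Lipschitz constant is reduced to one by scaling $f$. Convexity is not required.

**Assumption A2.** *Each $g_i$ is a convex function of a single value $x(v)$, and each $\pi_i:\mathbb R\to[0,\infty)$ is nondecreasing. Thus $P(x)=\sum_{v\in V}\phi_v(x(v))$, where $\phi_v$ collects the terms at $v$. Moreover, $\mathcal C=\prod_v\mathcal C_v$ with $\mathcal C_v$ nonempty and convex. For some $\Lambda\ge1$, $\mathcal C_v\subset[-\Lambda,\Lambda]^D$ and $\phi_v\le\Lambda$ on $\mathcal C_v$. The entries of $A$ lie in $[-1,1]$.*

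**Assumption A3.** *A routine is available that, given $v$ and a closed cube of $\mathbb R^D$, returns a minimizer of $\phi_v$ on the intersection of the cube with $\mathcal C_v$, or reports that the intersection is empty.*

Suppose that $\mathcal C_v$ is a polytope, the $g_i$ are affine, and the $\pi_i$ vanish for $t\le0$ and are concave for $t\ge0$. Then this routine only has to inspect the polynomially many vertices of a hyperplane arrangement in $\mathbb R^D$. We count as one *operation* an arithmetic operation, a comparison, a rounding, an evaluation of $f_c$ or $\phi_v$, or a call to the routine.

Assumptions A1–A3 are in force in Sections 2–4. By A1 and A2, for $\varepsilon\in(0,1]$ and every convex combination $z$ of $z_1,\dots,z_l$,

$$f_c(x)\le(1+\varepsilon)f_c(y)+2\varepsilon^{-1}\|x-y\|_{N,c}^2,\qquad \phi_v(z)\le\phi_v(z_1)+\dots+\phi_v(z_l). \tag{5}$$

### 2.1 A tree of overlapping blocks

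Let $\delta\in(0,1]$. Let $\varepsilon$ be a power of two, smaller than a threshold that depends only on $\nu,m,D,s$. Let $H$ be the least power of $4^m$ with $H\ge h=\lceil\log_2N\rceil$, and put

$$k=H^{1-\frac1{2m}},\qquad M=(H/\varepsilon^2)^{2m+\nu}.$$

For each *level* $j=0,\dots,h$, define

$$R_j=\varepsilon^{-2}2^{h-j},\qquad r_j=\max\{1,2^{h-j}/k\},\qquad \rho_j=\max\{1,2^{h-j}/H\},\qquad \eta_j=\rho_j/R_j .$$

These numbers are powers of two, $\rho_j\le r_j\le\varepsilon^2R_j$, and $\rho_0\le N$. Blocks will have side $R_j$ and overlap $\rho_j$, and their interfaces will be described at resolution $r_j$. For every $r$,

$$\sum_{j=1}^h\eta_j\le3\varepsilon^2,\qquad (r_j/\rho_j)^{2m}\le H,\qquad \sum_{j\ge1:\ r_j=r}\eta_j(r_j/\rho_j)^{2m}\le3\varepsilon^2. \tag{6}$$

Indeed, with $t_j=\min\{2^{h-j},H\}$ we have $\eta_j=\varepsilon^2/t_j$, which gives the first bound. If $r_j=1$, then $\rho_j=1$. A value $r_j>1$ occurs at only one level, and there $r_j/\rho_j=t_j/k$. Since $k^{2m}=H^{2m-1}$, the other two bounds follow.

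Fix a nondecreasing piecewise polynomial $\chi\in C^m(\mathbb R)$ with $\chi(t)=0$ for $t\le0$ and $\chi(t)=1$ for $t\ge1$. A *shift* is a vector $\tau=(\tau_1,\dots,\tau_h)$ with $\tau_j\in\{0,\rho_j,\dots,R_j-\rho_j\}$. Given a shift, define, for $\omega\in\mathbb Z^\nu$,

$$\theta_{j,\omega}(v)=\prod_{i=1}^\nu\left[\chi\Big(\frac{v_i-\tau_j-\omega_iR_j}{\rho_j}\Big)-\chi\Big(\frac{v_i-\tau_j-(\omega_i+1)R_j}{\rho_j}\Big)\right].$$

For each $j$, these functions are nonnegative and sum to one. They satisfy $|\partial^\alpha\theta_{j,\omega}|\le C\rho_j^{-|\alpha|}$ for $|\alpha|\le m$. By the Leibniz rule for differences,

$$\|\theta_{j,\omega}\,y\|_{\rho_j,c}\le C\|y\|_{\rho_j,c}. \tag{7}$$

A cell $c$ *meets* $\omega$ at level $j$ if $\theta_{j,\omega}$ does not vanish identically on $c$. Since $R_j\ge\rho_j+2m$, a cell meets at most $2^\nu$ indices at each level. It is *cut* at level $j$ if it meets more than one. In that case its corner $v$ satisfies

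$$t-m<v_i<t+\rho_j\quad\text{for some } i \text{ and some } t\in\tau_j+R_j\mathbb Z. \tag{8}$$

Hence a given cell is cut at level $j$ for at most $\nu(m+1)$ of the $1/\eta_j$ values of $\tau_j$. Let $J(c)$ be the set of levels at which $c$ is cut, and let $n(c)$ be its cardinality.

A *node* of level $j$ is a sequence $B=(\omega_1,\dots,\omega_j)$ for which

$$\Sigma(B)=\{c\subset V : c\text{ meets }\omega_i\text{ at level }i\text{ for }i=1,\dots,j\}$$

is nonempty. The root is the empty sequence, the parent $B^-$ is obtained by deleting the last entry, and the nodes of level $h$ are the *leaves*. Fix the corner $w_B$ of one cell of $\Sigma(B)$. All points of the cells of $\Sigma(B)$ lie within distance $2R_j$ of $w_B$. So each node has at most $C$ children, and the tree has at most $N^C$ nodes.

For a leaf $L=(\omega_1,\dots,\omega_h)$, let $L_j$ be its ancestor of level $j$, and let $\theta_L=\prod_j\theta_{j,\omega_j}$. The set $\mathcal L(c)$ of leaves $L$ with $c\in\Sigma(L)$ has at most $2^{\nu n(c)}$ elements. If $v\in c$ and $\theta_L(v)>0$, then $L\in\mathcal L(c)$. Also, $\sum_L\theta_L=1$ on $V$.

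### 2.2 Labelings

For a polynomial with coefficients $a_\alpha\in\mathbb R^D$, written as

$$q(v)=\sum_{|\alpha|\le m}a_\alpha r^{m-|\alpha|}(v-w)^\alpha, \tag{9}$$

put $\langle q\rangle_{w,r}=\max_\alpha|a_\alpha|$. Suppose that $1\le r'\le r$, and that $w'$ and the corner of $c$ are within distance $4r$ of $w$. Differentiating (9) gives

$$|q|_{i,c}\le Cr^{m-i}\langle q\rangle_{w,r},\qquad \langle q\rangle_{w',r'}\le C(r/r')^m\langle q\rangle_{w,r}. \tag{10}$$

Let $\Gamma=(M^{-1}\mathbb Z\cap[-M,M])^D$, and let $\mathcal G(w,r)$ be the set of polynomials (9) with all $a_\alpha\in\Gamma$. Put

$$e_0=\frac{\delta}{D(N+1)^\nu},\qquad e_{\max}=MR_0^mN^\nu\Lambda .$$

Cover $[-\Lambda,\Lambda]^D$ by a grid of closed cubes of side $e_0/M$. Let $Z_v\subset\mathcal C_v$ be the set of minimizers that the routine of A3 returns for these cubes. Finally, a *tile* of side $r$ is a set $T=w_T+\{0,\dots,r-1\}^\nu$ with $w_T\in r\mathbb Z^\nu$.

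A *labeling* assigns the following objects to each node $B$, whose level we denote by $j$.

1. A number $e_B\in\{e_0,2e_0,4e_0,\dots\}$ with $e_B\le e_{\max}$. Except at the root, $e_B\ge e_{B^-}$.
2. A polynomial $p_B\in p_{B^-}+e_B\,\mathcal G(w_B,R_j)$. At the root, $p_B$ is instead any polynomial (9) with $w=w_B$, $r=R_0$, $a_\alpha\in e_0\mathbb Z^D$, and $|a_\alpha|\le e_{\max}$.
3. If $j<h$, a polynomial $p_{B,T}\in p_B+e_B\,\mathcal G(w_T,r_{j+1})$ for each tile $T$ of side $r_{j+1}$ that contains the corner of a cell $c\in\Sigma(B)$ cut at level $j+1$. For such a cell we write $p_{B,c}=p_{B,T}$.
4. If $j=h$, a value $y_B(v)\in p_B(v)+e_B\Gamma$ for each point $v$ of the cells of $\Sigma(B)$.

In addition, to each leaf $L$ and each $v\in V$ with $\theta_L(v)>0$, it assigns a value

$$z_L(v)\in Z_v\quad\text{with}\quad|z_L(v)-y_L(v)|\le2e_L/M. \tag{11}$$

The *point of the labeling* is $x=\sum_L\theta_Lz_L$.

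We want to charge the discrepancy between $y_L$ and the interface polynomials of its ancestors, without coupling distant nodes of the tree. For this purpose, define $\ell$ by $2^\ell=M^2H/\varepsilon^2$. Put $y_{L,j}=p_{L_{j+\ell}}$ if $j+\ell\le h$, and $y_{L,j}=y_L$ otherwise.

**Lemma 2.1.** *For every labeling, leaf $L$, cell $c\in\Sigma(L)$, and level $j$, we have $[y_L-y_{L,j}]_{\rho_j,c}\le Ce_L/M$.*

*Proof.* We may suppose that $j+\ell\le h$. Then $1\le R_{j+\ell}\le\rho_j/M^2$. For $i>j+\ell$, items 1 and 2 together with (10) give $[p_{L_i}-p_{L_{i-1}}]_{\rho_j,c}\le CMe_LR_i/\rho_j$. Item 4 gives $[y_L-p_L]_{\rho_j,c}\le CMe_L/\rho_j$. These bounds add up to at most $CMe_LR_{j+\ell}/\rho_j\le Ce_L/M$. $\square$

For $c\in\Sigma(L)$, define

$$S(L,c)=\frac{e_L^2}{M^2}+\sum_{j\in J(c)}\left(|y_L|_{m,c}^2+[y_{L,j}-p_{L_{j-1},c}]_{\rho_j,c}^2\right).$$

The reformulation replaces $f$ and $P$ by

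$$\Psi=\sum_L\sum_{c\in\Sigma(L)}\left((1+\varepsilon)f_c(y_L)+\varepsilon^{-1}K^{n(c)+1}S(L,c)\right),\qquad \Pi=\sum_L\ \sum_{v:\ \theta_L(v)>0}\phi_v(z_L(v)),$$

where $K$ is the constant of the next theorem.

**Theorem 2.2.** *There is $K\ge1$, depending only on $\nu$, $m$, and $D$, such that, for every shift, the point $x$ of every labeling satisfies $x\in\mathcal C$, $P(x)\le\Pi$, and $f(x)\le\Psi$.*

*Proof.* The first two claims follow from the convexity of $\mathcal C_v$ and (5). For the third, fix a cell $c\subset V$. Let $\Theta$ be the largest of the numbers $|y_L|_{m,c}$ and $[y_L-p_{L_{j-1},c}]_{\rho_j,c}$ over $L\in\mathcal L(c)$ and $j\in J(c)$, with $\Theta=0$ if $J(c)$ is empty. If $j\in J(c)$ and $L,L'\in\mathcal L(c)$ have the same ancestor of level $j-1$, the triangle inequality gives

$$\|y_L-y_{L'}\|_{\rho_j,c}\le2\Theta. \tag{12}$$

For a node $B$ of level $j<h$ with $c\in\Sigma(B)$, define on $c$, recursively,

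$$y_B=\sum_\omega\theta_{j+1,\omega}\,y_{(B,\omega)},$$

where $\omega$ runs over the indices that $c$ meets at level $j+1$. Let $n_j$ be the number of elements of $J(c)$ greater than $j$. We claim that, for a constant $K_0$ and every $L\in\mathcal L(c)$ with $L_j=B$,

$$\|y_B-y_L\|_{\rho_j,c}\le(K_0^{n_j}-1)\Theta. \tag{13}$$

This is trivial for $j=h$, and we use downward induction. If $c$ is not cut at level $j+1$, then $y_B=y_{L_{j+1}}$ on $c$, and (13) follows from $\rho_j\ge\rho_{j+1}$. Otherwise, choose a leaf $L^\omega\in\mathcal L(c)$ in the subtree of each $(B,\omega)$ and write

$$y_B-y_L=\sum_\omega\theta_{j+1,\omega}\left((y_{(B,\omega)}-y_{L^\omega})+(y_{L^\omega}-y_L)\right).$$

There are at most $2^\nu$ terms. By (7), (12), and the induction hypothesis, $\|y_B-y_L\|_{\rho_{j+1},c}\le C(K_0^{n_j-1}+1)\Theta$. This implies (13) if $K_0\ge2C+1$.

At the root, $y_B=\sum_L\theta_Ly_L$ on $c$. By (11), this function differs from $x$ on $c$ by at most $2\max_{L\in\mathcal L(c)}e_L/M$. Now use (4), (13), $\rho_0\le N$, and Lemma 2.1. For any $L'\in\mathcal L(c)$, we obtain

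$$\|x-y_{L'}\|_{N,c}^2\le CK_0^{2n(c)}\sum_{L\in\mathcal L(c)}S(L,c).$$

Take $K=\max\{K_0^2,2C\}$, apply (5), and sum over $c$. $\square$

## 3 Accuracy of the reformulation

We now prove an approximate converse of Theorem 2.2. For $U\subset\mathbb Z^\nu$, let $U_\alpha=\{v\in U : v+\alpha\in U\}$ and

$$\|\nabla^iu\|_U^2=\sum_{|\alpha|=i}\ \sum_{v\in U_\alpha}|\partial^\alpha u(v)|^2 .$$

We omit $\nabla^0$, and we omit $U$ when $U=\mathbb Z^\nu$. If $q$ has degree at most $m$, $r$ is a positive integer, and $U\supset w+\{0,\dots,r+m-1\}^\nu$, then

$$\langle q\rangle_{w,r}\le Cr^{-m-\nu/2}\|q\|_U. \tag{14}$$

To see this, consider one component of $q$. Its sum of squares over that cube, divided by $r^{2m+\nu}$, is a positive definite form in the coefficients of (9). As $r\to\infty$, these forms converge to the positive definite form given by integration over $[0,1]^\nu$. So they are uniformly positive definite.

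The first two lemmas are discrete versions of the Bramble–Hilbert lemma and of Hestenes' extension [17].

**Lemma 3.1.** *Let $U$ be a cube with $r\ge m+1$ points per side, and let $l\in\{m,m+1\}$. For every $u$ there is a polynomial $q$ of degree less than $l$ such that $\|\nabla^i(u-q)\|_U\le Cr^{l-i}\|\nabla^lu\|_U$ for $0\le i\le l$.*

*Proof.* Choose the coefficients of $q$, in decreasing order of degree, so that $\partial^\alpha(u-q)$ has mean zero on the box $U_\alpha$ whenever $|\alpha|<l$. The discrete Poincaré inequality on these boxes gives $\|\nabla^i(u-q)\|_U\le Cr\|\nabla^{i+1}(u-q)\|_U$ for $i<l$. The claim follows by iteration. $\square$

**Lemma 3.2.** *Every $x:V\to\mathbb R^D$ has an extension $u$ to $\mathbb Z^\nu$ that equals a polynomial of degree less than $m$ outside a finite set and satisfies $\|\nabla^mu\|^2\le C\mathcal E(x)$.*

*Proof.* Apply Lemma 3.1 on $V$ with $l=m$, and put $y=x-q$. Then $\|\nabla^iy\|_V^2\le CN^{2(m-i)}\mathcal E(x)$ for $i\le m$.

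Choose $\lambda_1,\dots,\lambda_m$ with $\sum_l\lambda_ll^i=(-1)^i$ for $0\le i<m$. In one coordinate, set $y(-t)=\sum_l\lambda_ly(lt)$ for $1\le t\le N/m$. This rule reproduces polynomials in $t$ of degree less than $m$, and it commutes with differences in the other coordinates.

Consider a difference of order $i\le m$ in $t$. If all its points are nonpositive, it is a bounded combination of differences of order $i$ near the reflected points. If it straddles zero, it is a fixed functional of $y(0),\dots,y(m^2)$ that annihilates polynomials of degree less than $i$. So it is again a bounded combination of differences of order $i$. Each original difference is used a bounded number of times.

Repeating this at all faces extends $y$ to the $\lfloor N/m\rfloor$-neighborhood of $V$, and increases each $\|\nabla^iy\|$ by at most a constant factor. Take a cutoff that equals one on $V$, vanishes at distance $N/(2m)$ or more from $V$, and has differences of order $i$ bounded by $CN^{-i}$. Multiply $y$ by this cutoff and add $q$. The Leibniz rule gives the bound. $\square$

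The next lemma is a discrete $L^2$ estimate of the type proved in [14]. Its point is that the sum over all scales costs no factor $\log N$. For this, the polynomials must be allowed degree $m$. We write $c\in T$ when the corner of the cell $c$ lies in the tile $T$, and $T^*$ for the union of these cells.

**Lemma 3.3.** *Let $u$ be as in Lemma 3.2. For each tile $T$ of side $r$, let $q_T$ minimize $\sum_{c\in T}[u-q]_{r,c}^2$ over the polynomials $q$ of degree at most $m$. Then*

$$\sum_{r=1,2,4,\dots}\ \sum_{T\text{ of side }r}\ \sum_{c\in T}[u-q_T]_{r,c}^2\le C\|\nabla^mu\|^2 .$$

*Proof.* After subtracting a polynomial, we may suppose that $u$ has finite support. Let $\tilde u(\xi)$ be its Fourier transform on the period cube centered at the origin. Split $u=u'+u''$, where $u'$ contains the frequencies $|\xi|\le1/r$. On each $T^*$, compare $q_T$ with the polynomial that Lemma 3.1 gives for $u'$ and $l=m+1$. The cubes $T^*$ have bounded overlap. Hence, by Parseval's identity, the contribution of side $r$ is at most

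$$Cr^2\|\nabla^{m+1}u'\|^2+C\sum_{i<m}r^{2(i-m)}\|\nabla^iu''\|^2\le C\int\min\Big\{r|\xi|,\frac1{r|\xi|}\Big\}^2|\xi|^{2m}|\tilde u(\xi)|^2\,d\xi .$$

The sum of the squared minima over $r=1,2,4,\dots$ is bounded uniformly in $\xi$. Finally, $\int|\xi|^{2m}|\tilde u|^2\le C\|\nabla^mu\|^2$. $\square$

Independent uniform shifts would satisfy the next lemma. To obtain a deterministic algorithm, we use the following theorem of Naor and Naor [21]. Given $t$ and $\gamma\in(0,1)$, one can list, in time polynomial in $t/\gamma$, a multiset of vectors of $\{-1,1\}^t$ on which the product of any nonempty set of coordinates has mean in $[-\gamma,\gamma]$. Expanding an indicator function in such products shows that any $t'$ coordinates take prescribed values with probability at most $2^{-t'}+\gamma$.

**Lemma 3.4.** *Let $K_1=2^\nu K$. In $(N/\varepsilon)^C$ operations one can list a multiset $\mathcal S$ of shifts such that, for a uniformly chosen member of $\mathcal S$, every cell $c$, and every level $j\ge1$,*

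$$\mathbb E\,K_1^{n(c)}\le1+C\varepsilon^2,\qquad \mathbb E\left[K_1^{n(c)}\mathbf 1_{j\in J(c)}\right]\le C\eta_j .$$

*Proof.* Encode $\tau_j$ by $\log_2(1/\eta_j)$ signs. Put $K_2=\nu(m+1)K_1$, and apply the theorem above with $\gamma=\varepsilon^2H^{-1}(1+K_2)^{-h}$. For any set $I$ of levels, of cardinality $\#I$, the count following (8) gives

$$K_1^{\#I}\,\Pr(J(c)=I)\le K_2^{\#I}\Big(\prod_{i\in I}\eta_i+\gamma\Big).$$

The sum over all $I$ is at most $\prod_i(1+K_2\eta_i)+\varepsilon^2/H$. The sum over the sets that contain $j$ is at most $K_2\eta_j\prod_i(1+K_2\eta_i)+\varepsilon^2/H$. Now use (6) and $\varepsilon^2/H\le\eta_j$. $\square$

**Theorem 3.5.** *For every $\hat x\in\mathcal C$, there are a shift in $\mathcal S$ and a labeling, with point $x$, such that*

$$\Psi\le f(\hat x)+C\varepsilon\left(f(\hat x)+\mathcal E(\hat x)+\delta\right),\qquad \Pi\le(1+C\varepsilon)P(\hat x),\qquad |Ax-A\hat x|\le\delta/2 .$$

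*Proof.* Let $u$ extend $\hat x$ as in Lemma 3.2, and let $q_T$ be as in Lemma 3.3. Neither depends on the shift. Note that $\|\nabla^mu\|\le CN^{\nu/2}\Lambda$. We construct a labeling for each shift and then average.

For a node $B$ of level $j$, let $U_B$ be the cube of points within distance $4R_j$ of $w_B$. Then $U_B\subset U_{B^-}$. Let $e_B$ be the least number in $\{e_0,2e_0,4e_0,\dots\}$ that is at least $R_j^{-\nu/2}\|\nabla^mu\|_{U_B}$ and, except at the root, at least $e_{B^-}$. Then $e_B\le e_{\max}$. Lemma 3.1 gives a polynomial $q_B$ with

$$\|\nabla^i(u-q_B)\|_{U_B}\le CR_j^{m-i+\nu/2}e_B\quad\text{for }0\le i\le m. \tag{15}$$

*The polynomials $p_B$.* We choose them so that

$$\langle p_B-q_B\rangle_{w_B,R_j}\le e_B. \tag{16}$$

At the root, Lemma 3.1 gives $|q_B|\le CR_0^mN^{\nu/2}\Lambda$ on the cell with corner $w_B$. By (14), $\langle q_B\rangle_{w_B,R_0}\le\langle q_B\rangle_{w_B,1}\le e_{\max}$. Rounding the coefficients toward zero gives (16).

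At any other node, (14) and (15), the latter applied to $B$ and $B^-$, give $\langle q_B-q_{B^-}\rangle_{w_B,R_j}\le Ce_B$. By (10) and (16) for the parent, $\langle q_B-p_{B^-}\rangle_{w_B,R_j}\le Ce_B\le Me_B$. Rounding the coefficients of $(q_B-p_{B^-})/e_B$ to $\Gamma$ gives (16).

*The polynomials $p_{B,T}$.* Let $T$ be a tile of item 3, and write $r=r_{j+1}$. Then $T^*\subset U_B$. By the minimality of $q_T$ and (15),

$$\|q_T-q_B\|_{T^*}^2\le Cr^{2m}\sum_{c\in T}[u-q_B]_{r,c}^2\le CR_j^{2m+\nu}e_B^2 .$$

Since $R_j/r\le2k/\varepsilon^2$, it follows from (14), (10), and (16) that

$$\langle q_T-p_B\rangle_{w_T,r}\le C(R_j/r)^{m+\nu/2}e_B\le C\sqrt M\,e_B\le Me_B .$$

So rounding produces an admissible $p_{B,T}$ with $\langle p_{B,T}-q_T\rangle_{w_T,r}\le e_B/M$. By (10),

$$[p_{B,T}-q_T]_{r,c}\le Ce_B/M\quad\text{for }c\in T. \tag{17}$$

*The values.* On the cells of a leaf $L$, (15), (16), and (10) give $|u(v)-p_L(v)|\le CR_h^{m+\nu/2}e_L\le Me_L$. Hence we can choose $y_L$ with

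$$|y_L(v)-u(v)|\le e_L/M. \tag{18}$$

Let $z_L(v)$ be the element of $Z_v$ returned for a small cube that contains $\hat x(v)$. Then $|z_L(v)-\hat x(v)|\le e_0/M$ and $\phi_v(z_L(v))\le\phi_v(\hat x(v))$. Therefore (11) holds and $|Ax-A\hat x|\le\delta/M\le\delta/2$.

*The cost.* For $c\subset V$, let $T_j(c)$ be the tile of side $r_j$ that contains its corner. Let $U_j(c)$ be the cube of points within distance $6R_j$ of that corner. Define

$$G_j(c)=|u|_{m,c}^2+(r_j/\rho_j)^{2m}[u-q_{T_j(c)}]_{r_j,c}^2,\qquad \mu(c)=e_0^2+4\sum_{j=0}^hR_j^{-\nu}\|\nabla^mu\|_{U_j(c)}^2 .$$

These quantities do not depend on the shift, and $e_L^2\le\mu(c)$ for $L\in\mathcal L(c)$. Each point lies in $U_j(c)$ for at most $CR_j^\nu$ cells. Together with (6) and Lemmas 3.2 and 3.3, this gives

$$\sum_c\mu(c)\le\delta+CH\mathcal E(\hat x),\qquad \sum_{j=1}^h\eta_j\sum_cG_j(c)\le C\varepsilon^2\mathcal E(\hat x). \tag{19}$$

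For $j\in J(c)$ and $L\in\mathcal L(c)$, Lemma 2.1, (4), (17), and (18) give

$$[y_{L,j}-p_{L_{j-1},c}]_{\rho_j,c}\le(r_j/\rho_j)^m\left([u-q_{T_j(c)}]_{r_j,c}+Ce_L/M\right).$$

By (18), we also have $|y_L|_{m,c}\le|u|_{m,c}+Ce_L/M$. Since $n(c)\le H$ and $(r_j/\rho_j)^{2m}\le H$, we get

$$S(L,c)\le C\Big(H^2M^{-2}\mu(c)+\sum_{j\in J(c)}G_j(c)\Big).$$

Moreover, (5) and (18) give $f_c(y_L)\le(1+\varepsilon)f_c(\hat x)+C\varepsilon^{-1}M^{-2}\mu(c)$.

For each $v\in V$, fix a cell $c_v\subset V$ that contains it. Since $\mathcal L(c)$ has at most $2^{\nu n(c)}$ elements, we obtain $\Psi\le(1+\varepsilon)^2f(\hat x)+X_1$ and $\Pi\le P(\hat x)+X_2$, where

$$X_1=4\sum_c(K_1^{n(c)}-1)f_c(\hat x)+\frac C\varepsilon\sum_cK_1^{n(c)}\Big(\frac{H^2\mu(c)}{M^2}+\sum_{j\in J(c)}G_j(c)\Big),$$

$$X_2=\sum_v(K_1^{n(c_v)}-1)\,\phi_v(\hat x(v)).$$

Both are nonnegative. By Lemma 3.4, (19), and $H^3/M^2\le\varepsilon^2$,

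$$\mathbb EX_1\le C\varepsilon\left(f(\hat x)+\mathcal E(\hat x)+\delta\right),\qquad \mathbb EX_2\le C\varepsilon^2P(\hat x).$$

By Markov's inequality, some shift in $\mathcal S$ satisfies both $X_1\le3\,\mathbb EX_1$ and $X_2\le3\,\mathbb EX_2$. $\square$

## 4 The approximation algorithm

Fix a shift. Both $\Pi$ and $Ax$ are sums with one term for each pair $(L,v)$ such that $\theta_L(v)>0$, and that term depends only on $z_L(v)$. Let $n_*\le N^C$ be the number of pairs. Round each entry of each term down to a multiple of $\delta/(2n_*)$. The resulting $s+1$ sums form the *signature* of the labeling. For two labelings with the same signature, the values of $\Pi$ differ by at most $\delta/2$, and so do the values of $Ax$.

**Algorithm 4.1.** The inputs are $\varepsilon$ and $\delta$, as in Section 2.1.

**Step 1.** Compute the sets $Z_v$ and the multiset $\mathcal S$ of Lemma 3.4.

**Step 2.** For each shift in $\mathcal S$ and each attainable signature, find a labeling that minimizes $\Psi$ among those with that signature. Use the dynamic program described in the proof below.

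**Step 3.** Return the list of the points of these labelings.

**Theorem 4.1.** *Let Assumptions A1–A3 hold, and let $\varepsilon,\delta\in(0,1]$. Run Algorithm 4.1 with $\varepsilon$ replaced by the largest power of two below $\varepsilon/C$, for a sufficiently large $C$. The returned list is contained in $\mathcal C$ and, for every $\hat x\in\mathcal C$, it has a member $x$ that satisfies (2). The number of operations is bounded by (3). In particular, for $\nu\le2$ it is at most $C_\varepsilon(N\Lambda/\delta)^C$, where $C_\varepsilon$ depends only on $\varepsilon,\nu,m,D,s$.*

*Proof.* Given $\hat x$, take the shift and labeling of Theorem 3.5. Step 2 finds a labeling with the same signature and no larger $\Psi$. By Theorem 2.2, its point lies in $\mathcal C$ and, after the stated rescaling of $\varepsilon$, satisfies (2).

It remains to carry out Step 2. Expand $S(L,c)$ in the definition of $\Psi$. Each resulting term depends either on the label of one leaf, or on the labels of $L_{j-1}$ and $L_{\min\{j+\ell,h\}}$. Assign it to the deepest node involved. Attach to each leaf one terminal child for each pair $(L,v)$, labeled by $z_L(v)$. Every restriction in the definition of a labeling then involves only a node and its parent.

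Call the labels of a node and of its $\ell+1$ nearest ancestors a *window*. For each node, window, and partial signature of its subtree, store the least possible sum of the terms assigned to that subtree. Once the window is fixed, the subtrees of different children interact only through the addition of their signatures. So the tables can be filled from the terminal nodes upward, merging children one at a time, and minimizing labelings are recovered by backtracking. The work is polynomial in the numbers of nodes, partial signatures, and windows, and in the sizes of the sets $Z_v$.

Put $Y=N\Lambda/(\varepsilon\delta)$. The numbers of shifts, nodes, and partial signatures, and the sizes of the $Z_v$, are all at most $Y^C$. We count the windows in three stages.

First, the numbers $e_B$ in a window form a nondecreasing sequence of length at most $\ell+2\le C\log Y$, taken from a set of at most $C\log Y$ values. There are at most $Y^C$ such sequences.

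Second, the coefficients of every $p_B$ in the monomial basis lie in $(e_0/M)\mathbb Z^D$ and are bounded by $ChMe_{\max}R_0^m$. Hence there are at most $Y^C$ possibilities for the polynomial $p_B$ of the highest node of the window.

Third, given these data, items 2–4 are determined throughout the window by elements of $\Gamma$. By (8), the corners relevant to item 3 lie in at most $C$ slabs of thickness $\rho_{j+1}+m\le Cr_{j+1}$, inside a cube of side $4R_j$. So a node has at most

$$C(R_j/r_{j+1})^{\nu-1}\le C(k/\varepsilon^2)^{\nu-1}$$

tiles, each of which requires at most $C$ elements of $\Gamma$. Item 2 requires at most $C$ elements, and item 4 at most $C\varepsilon^{-2\nu}$. The set $\Gamma$ has at most $M^C$ elements, and both $\ell$ and $\log M$ are at most $C\log(h/\varepsilon)$.

The number of windows is therefore at most

$$Y^C\exp\left(C\varepsilon^{-2\nu}k^{\nu-1}\log^2(h/\varepsilon)\right).$$

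Since $k\le Ch^{1-1/(2m)}$, this proves (3). If $\nu\le2$, the argument of the exponential is $o(h)$ for fixed $\varepsilon$, so the exponential is at most $C_\varepsilon N$. $\square$

The term $\varepsilon\mathcal E(\hat x)$ in (2) can be absorbed when the objective is elliptic.

**Assumption A4.** *There is $\kappa>0$ such that $\mathcal E(x)\le\kappa f(x)$ for all $x\in\mathcal C$.*

**Corollary 4.2.** *Let Assumptions A1–A4 hold, and let $X$ be the list of Theorem 4.1 for accuracy $\varepsilon/(1+\kappa)$. The following statements hold simultaneously for all $b$, $\sigma>0$, and $\beta\ge0$.*

1. *If (1) is feasible, with infimum $\Phi^*$, then some $x\in X$ satisfies $|Ax-b|\le\delta$ and*
$$\Phi(x)\le(1+\varepsilon)\Phi^*+(1+\sigma)\delta .$$
2. *If $f_\beta=\inf\{f(x) : x\in\mathcal C,\ Ax=b,\ P(x)\le\beta\}$ is finite, then some $x\in X$ satisfies $|Ax-b|\le\delta$ and*
$$f(x)\le(1+\varepsilon)f_\beta+\delta,\qquad P(x)\le(1+\varepsilon)\beta+\delta .$$

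*Proof.* By A4, the first inequality of (2) becomes $f(x)\le(1+\varepsilon)f(\hat x)+\delta$. Apply Theorem 4.1 along a minimizing sequence and use that $X$ is finite. $\square$

In both cases, a suitable member is found by scanning the list. When $P$ counts violations, statement 2 is a global guarantee for the problem that motivates [9]. The objective and the number of violated constraints are both within a factor $1+\varepsilon$ of their targets, up to $\delta$.

## 5 Hardness in the plane

The dependence on $\varepsilon$ cannot be made polynomial, even for the square-root penalty. The reduction below resembles those used for spin glasses [6].

**Theorem 5.1.** *Consider instances of (1) with $\nu=2$, $m=D=1$, and no equations, in which $f$ is a convex quadratic, the $g_i$ are affine, and $\pi_i(t)=\sqrt{t_+}$. There are absolute constants $\Lambda$, $\kappa$, and $\sigma$ with the following property. Unless P = NP, no algorithm polynomial in $N$, $1/\varepsilon$, and $1/\delta$ finds $x\in\mathcal C$ with $\Phi(x)\le(1+\varepsilon)\Phi^*+\delta$ on all such instances that satisfy A1–A4.*

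*Proof.* Computing the minimum size $\mathrm{vc}$ of a vertex cover is NP-hard for planar graphs of maximum degree three [16]. Such a graph can be drawn in polynomial time on a grid of polynomial size, with edges represented by internally disjoint grid paths [22]. Double all coordinates, and let $W$ be the set of grid points on the drawing. Put $\mathcal C_v=[0,1]$ on $W$ and $\mathcal C_v=\{0\}$ elsewhere.

Let $f$ be the sum of the following terms:

- $x(v)^2/2$ for each vertex $v$ of the graph;
- $x(w)^2+(1-x(w))^2$ for each $w\in W$;
- for each edge, drawn as $w_0,\dots,w_t$, the expression
$$\sum_{i=1}^{t-1}(x(w_i)-x(w_{i-1}))^2+\left(x(w_{t-1})+x(w_t)-3/2\right)^2 .$$

Let $P(x)=\sum_{w\in W}\left(\sqrt{x(w)_+}+\sqrt{(1-x(w))_+}\right)$.

Assign each square to a cell that contains its variables. Every cell contains a point with two odd coordinates, at which $x$ vanishes. Hence, on $\mathcal C$, each value in the cell can be written as a sum of at most two signed first differences. So A1 holds after $\Phi$ is divided by an absolute constant. Assumption A4 holds because $\mathcal E(x)\le C\sum_{w\in W}x(w)^2$, and A2 and A3 are clear.

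The second derivatives of $f$ are bounded, whereas that of $\sqrt t+\sqrt{1-t}$ is at most $-1/2$ on $(0,1)$. For a large constant $\sigma$, the function $\Phi$ is therefore concave in each variable on $\mathcal C$ and has a binary minimizer.

Given binary values at its ends, the least value of an edge expression over binary interior values is $1/4$ if some end equals one. Otherwise it is at least $5/4$. Covering an uncovered edge costs only $1/2$. Consequently, before scaling,

$$\Phi^*=(1+\sigma)\,\#W+\#\{\text{edges}\}/4+\mathrm{vc}/2=O(N^2).$$

Taking $\varepsilon$ to be a small multiple of $N^{-2}$ and $\delta$ a small constant determines $\mathrm{vc}$. $\square$

## 6 Examples

In the examples below, $\nu=2$, the unknowns have given finite bounds, and $f$ is scaled by a constant so that A1 holds. Corollary 4.2 gives a polynomial-time approximation scheme in each case. We write $\Delta$ for the five-point Laplacian, and sums that involve it run over the interior points.

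**Example 1. Dams and thin plates.** Take $m=2$, $D=1$, $f=\sum(\Delta x)^2$, and $P=\sum|x(v)-\bar x(v)|^{1/2}$, with one equation that prescribes $\sum x(v)$. This is the dam problem of [9] on a square grid. If the boundary values are fixed at zero, summation by parts gives

$$f=\sum(\partial_1^2x)^2+2\sum(\partial_1\partial_2x)^2+\sum(\partial_2^2x)^2, \tag{20}$$

so A4 holds with an absolute constant. With the free boundary values of [9], A4 fails and only (2) applies.

The right-hand side of (20) is the thin-plate energy, which satisfies A4 without boundary conditions. If $P$ counts the data points that are not fitted, we obtain nearly optimal outlier removal for this energy.

**Example 2. Robust optical flow.** Take $m=1$ and $D=2$, and let $f$ be the sum of the squared first differences of both components. Let $\phi_v(z)=\pi(|a_v^Tz+b_v|)$, where $\pi$ is concave and nondecreasing with $\pi(0)=0$. This is the linearized optical flow model with quadratic smoothing and a robust data term; compare [10]. Assumption A4 is immediate.

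**Example 3. Control with few violated state constraints.** Let $\zeta$ be a fixed nondecreasing Lipschitz function with $\zeta(0)=0$. Let the state $x$ vanish on the boundary, and let the control be $-N^2\Delta x+\zeta(x)$. Up to scaling, the sum of the control cost and the tracking error is

$$f(x)=\sum\left(-\Delta x+N^{-2}\zeta(x)\right)^2+N^{-4}\sum(x-\bar x)^2 .$$

This function is in general nonconvex, and it satisfies A1 with $m=2$. Summation by parts gives $\sum(-\Delta x)\zeta(x)\ge0$. Hence $f\ge\sum(\Delta x)^2$, and A4 follows from (20). The penalty may count the points at which a state constraint $x(v)\le\psi(v)$ fails.

## 7 Final remarks

For elliptic objectives on planar grids, pointwise nonconvex regularization can be optimized globally to any fixed relative accuracy in polynomial time, up to the tolerance $\delta$. The guarantee holds uniformly in the mesh, the regularization parameter, and the shape of the penalties. Theorem 5.1 rules out a fully polynomial scheme.

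The result is theoretical. The constants are far too large for computation, and no experiments were performed. The work is polynomial in $\Lambda/\delta$ rather than in its logarithm. The constraints $x\in\mathcal C$ hold exactly, but the equations $Ax=b$ hold only within $\delta$. The algorithm also needs the individual terms $f_c$, so it does not apply to an objective given only as a black box.

For $\nu\ge3$, the bound (3) is quasi-polynomial. We do not know whether a polynomial scheme exists there.

## References

[1] E. Amaldi and V. Kann, On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems, *Theoretical Computer Science* 209, pp. 237–260, 1998.

[2] S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems, *Journal of the ACM* 45, pp. 753–782, 1998.

[3] S. Arora, P. Raghavan, and S. Rao, Approximation schemes for Euclidean $k$-medians and related problems, *Proceedings of STOC*, pp. 106–113, 1998.

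[4] K. Axiotis and M. Sviridenko, Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime, arXiv:2204.08274, 2022.

[5] B. S. Baker, Approximation algorithms for NP-complete problems on planar graphs, *Journal of the ACM* 41, pp. 153–180, 1994.

[6] F. Barahona, On the computational complexity of Ising spin glass models, *Journal of Physics A* 15, pp. 3241–3253, 1982.

[7] W. Bian, X. Chen, and Y. Ye, Complexity analysis of interior point algorithms for non-Lipschitz and nonconvex minimization, *Mathematical Programming* 149, pp. 301–327, 2015.

[8] D. Bienstock and G. Muñoz, LP formulations for polynomial optimization problems, *SIAM Journal on Optimization* 28, pp. 1121–1150, 2018.

[9] E. G. Birgin, J. M. Martínez, and A. Ramos, On constrained optimization with nonconvex regularization, *Numerical Algorithms* 86, pp. 1165–1188, 2021.

[10] M. J. Black and P. Anandan, The robust estimation of multiple motions: parametric and piecewise-smooth flow fields, *Computer Vision and Image Understanding* 63, pp. 75–104, 1996.

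[11] X. Chen, D. Ge, Z. Wang, and Y. Ye, Complexity of unconstrained $L_2$-$L_p$ minimization, *Mathematical Programming* 143, pp. 371–383, 2014.

[12] X. Chen, Ph. L. Toint, and H. Wang, Complexity of partially separable convexly constrained optimization with non-Lipschitzian singularities, *SIAM Journal on Optimization* 29, pp. 874–903, 2019.

[13] G. Dal Maso, *An Introduction to Γ-Convergence*, Birkhäuser, Boston, 1993.

[14] J. R. Dorronsoro, A characterization of potential spaces, *Proceedings of the American Mathematical Society* 95, pp. 21–31, 1985.

[15] C. Fefferman and B. Klartag, Fitting a $C^m$-smooth function to data II, *Revista Matemática Iberoamericana* 25, pp. 49–273, 2009.

[16] M. R. Garey and D. S. Johnson, The rectilinear Steiner tree problem is NP-complete, *SIAM Journal on Applied Mathematics* 32, pp. 826–834, 1977.

[17] M. R. Hestenes, Extension of the range of a differentiable function, *Duke Mathematical Journal* 8, pp. 183–192, 1941.

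[18] D. S. Hochbaum and W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, *Journal of the ACM* 32, pp. 130–136, 1985.

[19] H. Ishikawa, Exact optimization for Markov random fields with convex priors, *IEEE Transactions on Pattern Analysis and Machine Intelligence* 25, pp. 1333–1336, 2003.

[20] H. Lin, V. Mirrokni, and D. P. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588, 2026.

[21] J. Naor and M. Naor, Small-bias probability spaces: efficient constructions and applications, *SIAM Journal on Computing* 22, pp. 838–856, 1993.

[22] L. G. Valiant, Universality considerations in VLSI circuits, *IEEE Transactions on Computers* 30, pp. 135–140, 1981.
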